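\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round,sort]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[compact]{titlesec}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rk}{\operatorname{rk}}

\title{The Number of Batch Statistics\\ Needed for Rank Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the conflict between batchwise ranking and batch independence persists
until an operator uses a number of batch statistics proportional to the size of the
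whole batch. The operator may consult $n$ samples through $k$ sums of per-sample
encoders, collected at infinite precision in any number of adaptive rounds. For scalar
samples and arbitrary continuous encoders, the worst-case error in normalized rank is
at least $\frac12-\frac{k}{n-1}$, and every monotone-invariant operator with $k<n/2$
is constant. For one round we find the optimal error exactly, and nontrivial
invariance begins at exactly $k=n-1$. For $d$ features and piecewise affine encoders,
error $\varepsilon$ in every feature takes $(\frac12-\varepsilon+o(1))\,nd$
statistics. The matching construction mixes features and uses half as many statistics
as taking moments of each feature separately.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Normalization layers usually see their batch through a few sums. Two sums per feature,
the mean and the variance, remove positive affine rescalings~\citep{Ioffe2015}. Batchwise
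ranks remove all increasing rescalings. We ask how many sums this stronger
normalization costs.

\citet{Kim2025} proposed monotone invariance (C1) and batch independence (C2) as
axioms for rank normalization, and showed that batchwise ranks miss (C2) by the
largest possible margin: a given sample can be first in one batch and last in another.
That paper leaves aside limited batch dependence and featurewise normalization across
samples. We treat both. Batch dependence is measured by the number $k$ of pooled
statistics an operator uses (\S\ref{sec:setup}), so (C2) is the case $k=0$.

For a scalar batch of size $n$, we prove that each statistic eliminates at most two of
the $n$ possible ranks of a suitably chosen sample, and that each statistic of the
last round eliminates at most one (Proposition~\ref{prop:window}). This gives a linear
lower bound at every depth and the exact trade-off for one round
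(Theorem~\ref{thm:scalar}). In particular, (C1) \emph{implies} (C2) when $k<n/2$. For
many features and piecewise affine encoders, we prove that the rate of two ranks per
statistic is both an upper limit and asymptotically attained
(Theorem~\ref{thm:features}).

The closest earlier work concerns the latent dimension of Deep Sets~\citep{Zaheer2017}.
\citet{Wagstaff2019,Wagstaff2022} showed that a single pooling of $n$ scalars needs
dimension $n$ to represent, or to approximate, all continuous symmetric functions.
Bounds for vector samples are given by \citet{Amir2023} and \citet{Syed2026}. These
results concern universality or injectivity after one pooling. Moments have also been
used as quantile summaries~\citep{Gan2018}. Our bounds concern one specific target,
hold at every error level, and allow any number of rounds. We know of no earlier bound
of this kind.

One-round bounds do not extend to several rounds automatically. \citet{Krieg2024}
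recover a vector of $\R^N$ to any prescribed precision from $\lceil\log_2N\rceil+1$
adaptive continuous measurements, where $N$ nonadaptive ones are needed. Our scalar
proof excludes such a collapse for ranking by sums. It combines a theorem on sums of
continua~\citep{Banakh2018} with the exchange argument behind matroid
partition~\citep{Edmonds1965}. Our featurewise construction borrows pairwise exchange
through a shared sum from network coding~\citep{Lee2010}.

\section{Setup}
\label{sec:setup}
\paragraph{Batches and ranks.}
A \emph{batch} is a set $B$ of $n\ge2$ samples in $\R^d$, no two of which agree in any
coordinate. The rank of $x\in B$ in feature $i$ is
\[
  R_i(x\mid B):=\#\{b\in B: b_i<x_i\},
\]
and its normalized rank is $R_i(x\mid B)/(n-1)$. For $d=1$ we drop the index. In that
case an operator $Q(z\mid B)$ satisfies (C1) if
\[
  Q(g(z)\mid g(B))=Q(z\mid B)
\]
for all $z\in B$ and all strictly increasing $g:\R\to\R$. \citet{Kim2025} keeps the
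context $B$ fixed in (C1). We let $g$ act on the whole batch, since that is the
invariance batchwise ranks possess. Condition (C2) says that $Q(z\mid B)$ does not
depend on $B$.

\paragraph{Encoders.}
A function $\varphi:\R^d\to\R$ is \emph{regular} if it is continuous on a dense open
set. It is \emph{piecewise affine} if it is affine on each relatively open face, of
every dimension, of some finite hyperplane arrangement. Jumps are allowed, so networks
of ReLU and threshold units are piecewise affine.

\begin{definition}[Pooled operator]
\label{def:pooled}
A \emph{scheme} with $k$ statistics runs in rounds of fixed sizes adding up to $k$. In
each round it selects that many regular encoders, as an arbitrary function of the
values obtained in earlier rounds, and obtains $\sum_{b\in B}\varphi(b)$ for each
selected $\varphi$. The list $u(B)\in\R^k$ of all values is the \emph{transcript}. A
\emph{pooled operator} has the form
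\[
  Q(x\mid B)=F(x,u(B)),
\]
with $F$ arbitrary. The scheme is piecewise affine if all its encoders are.
\end{definition}

The definition covers continuous samplewise layers interleaved with mean pooling (one
statistic per channel) or batch normalization (two per channel). It also covers the
Sinkhorn ranks of \citet{Cuturi2019}: with $N$ targets and $T$ iterations, the updates
of the target scalings use $NT$ statistics.

\paragraph{Ambiguity.}
The \emph{ambiguity} of a scheme in feature $i$ is
\[
  r_i:=\max\bigl\{R_i(x\mid B)-R_i(x\mid B') : x\in B\cap B',\ u(B)=u(B')\bigr\}.
\]
The least worst-case error in the normalized rank, over all $F$, equals
$r_i/(2(n-1))$. It is attained by the midpoint of the extreme ranks consistent with
$(x,u(B))$.

\section{Incompatibility under Limited Batch Dependence}
\label{sec:scalar}
In this section $d=1$. We first exhibit batches that a scheme cannot tell apart and in
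which one sample takes many ranks. The case $k=0$ is the phenomenon of
\citet[Proposition~3.3]{Kim2025}.

\begin{proposition}
\label{prop:window}
Let a scheme use $k$ statistics, $p$ of them in its last round, and suppose that
$m:=n-2k+p\ge1$. For every $a\in\{0,\dots,n-m\}$ there are $z\in\R$ and batches
$B_0,\dots,B_{m-1}$ containing $z$, all with the same transcript, such that
$R(z\mid B_j)=a+j$.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:scalar}.
\end{proof}

\begin{remark}
The proof keeps most samples in a small interval, where they move freely while a few
outlying samples restore the value of every statistic. A new encoder may force these
outliers to be relocated without disturbing the answers already given. We therefore
keep two disjoint groups of outliers, each able to compensate while the other is
rebuilt. Only one group is needed after the last round.
\end{remark}

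Power sums match this bound when there is one round. The proof uses the classical
sign-change argument for moments~\citep{Karlin1966}.

\begin{proposition}
\label{prop:moments}
For $1\le k\le n-1$, the statistics $\sum_b b,\dots,\sum_b b^k$ have ambiguity at most
$n-1-k$.
\end{proposition}

\begin{proof}
Let $B,B'\ni z$ have the same first $k$ power sums, and put
\[
  f(s):=\#\{b\in B\setminus\{z\}:b<s\}-\#\{b\in B'\setminus\{z\}:b<s\}.
\]
This is a compactly supported, integer-valued step function of total variation at most
$2(n-1)$. Near $z$ it equals $R(z\mid B)-R(z\mid B')$. Equality of the power sums gives
$\int f(s)s^e\,ds=0$ for $0\le e<k$.

Suppose $f(z)\neq0$. Then $f$ changes sign at least $k$ times, since otherwise a
polynomial of degree below $k$ with the same sign pattern would have positive integral
against $f$. So $f$ takes nonzero values of alternating sign at some $k+1$ points, one
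of which is $z$. Its total variation is therefore at least $2|f(z)|+2k$.
\end{proof}

\begin{theorem}[Incompatibility at every depth]
\label{thm:scalar}
Let $Q$ be a pooled operator with $k$ statistics, $p$ of them in the last round.
\begin{enumerate}
\item[(i)] For some batch $B$ and some $z\in B$,
\begin{equation}
  \Bigl|Q(z\mid B)-\frac{R(z\mid B)}{n-1}\Bigr|
  \ \ge\ \frac12\Bigl(1-\frac{2k-p}{n-1}\Bigr).
  \label{eq:error}
\end{equation}
\item[(ii)] If $Q$ satisfies \textnormal{(C1)} and $2k-p\le n-2$, then $Q$ is
constant. This applies whenever $k<n/2$.
\item[(iii)] For one round, that is $p=k$, both statements are sharp. The optimal
worst-case error is $\frac12(1-\frac{k}{n-1})$ for $k\le n-1$, and a nonconstant
operator satisfying \textnormal{(C1)} exists if and only if $k\ge n-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $m=n-2k+p$. Part (i) is trivial if $m\le1$. Otherwise $Q(z\mid B_0)=Q(z\mid
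B_{m-1})$ in Proposition~\ref{prop:window}, while the two ranks differ by $m-1$.

Any batch is mapped onto any other by an increasing piecewise linear $g$. Hence (C1)
gives $Q(z\mid B)=H(R(z\mid B))$ for some $H$. By Proposition~\ref{prop:window}, $H$ is
constant on every run of $m$ consecutive ranks. For $m\ge2$ this proves (ii).

Part (iii) follows from Proposition~\ref{prop:moments}, which for $k=n-1$ yields the
exact rank.
\end{proof}

\begin{remark}
If $Q$ returns the true normalized ranks on one batch, then some increasing rescaling
of that batch changes an output by at least the right side of~\eqref{eq:error}. Thus
$k=o(n)$ forces a (C1) violation of $\frac12-o(1)$. The obstruction comes from
summation. Indeed, $k$ evenly spaced order statistics are also continuous functions of
the batch, and their ambiguity is below $n/(k+1)$.
\end{remark}

\section{The Featurewise Case}
\label{sec:features}
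Proposition~\ref{prop:moments}, applied to each feature, gives ambiguity $r$ with
$d(n-1-r)$ statistics. Adaptive mixing of the features halves this number
asymptotically, and piecewise affine encoders can do no better.

\begin{theorem}[Cost of featurewise normalization]
\label{thm:features}
Every piecewise affine scheme with $k$ statistics, in any number of rounds, satisfies
\begin{equation}
  \sum_{i=1}^d (n-1-r_i)\le 2k.
  \label{eq:lower}
\end{equation}
Conversely, let $0\le r\le n-1$ and $\gamma=\lceil n/(r+1)\rceil$. Some piecewise affine
scheme has $r_i\le r$ for all $i$ and
\begin{equation}
  k\le \tfrac12(d+\gamma-1)(n-1-r)+3n+1.
  \label{eq:upper}
\end{equation}
Consequently, for fixed $\varepsilon\in(0,\frac12)$, the least number of piecewise
affine statistics that gives every normalized rank to within $\varepsilon$ is
$(\frac12-\varepsilon+o(1))\,nd$ as $n,d\to\infty$.
\end{theorem}

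\begin{proof}
The proof is in Appendix~\ref{app:features}.
\end{proof}

For exact ranks and $d/n\to\infty$, the theorem gives $(\frac12+o(1))\,d(n-1)$. The next
proposition shows that this saving requires more than one round, and that the order
$nd$ persists for smooth encoders. Part (i) is the usual dimension
argument~\citep{Wagstaff2019,Amir2023}. Part (ii) is a two-party argument in the spirit
of \citet{Abelson1980}.

\begin{proposition}
\label{prop:exact}
Suppose a scheme has $r_i=0$ for all $i$.
\textnormal{(i)} If it has one round, then $k\ge d(n-1)$.
\textnormal{(ii)} If its encoders are $C^1$, then $k\ge\frac12 d\lfloor n/2\rfloor$.
\end{proposition}

\begin{proof}
(i) Take $n-1$ bounded open boxes, with disjoint projections on each axis, on which all
encoders are continuous. Put one sample in each. If $k<d(n-1)$, invariance of domain
gives two different placements with equal sums. They differ in feature $i$ of some
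sample. Add a sample $x$ with $x_i$ strictly between these two values and with its other
coordinates outside the projections. The resulting batches show that $r_i\ge1$.

(ii) Put two samples in each of $\lfloor n/2\rfloor$ boxes with disjoint projections,
and fix any leftover sample outside the projections. Let $x,y\in\R^N$, with
$N=d\lfloor n/2\rfloor$, list the entries of the first and second members of the pairs.
Each statistic has the form $f(x)+f(y)+\text{const}$. We keep a set
$S\subseteq\{1,\dots,N\}$, initially everything, a nonempty open $O\subseteq\R^S$, and
$C^1$ maps $x(w),y(w)$ on $O$ that equal $w$ on $S$. We require that
$x(w)_e\ne y(w')_e$ for all $e\notin S$ and $w,w'\in O$, and that every term $f(x(w))$
or $f(y(w))$ processed so far is constant.

Process the $2k$ terms in order, say $f(x(w))$ next. If its gradient vanishes on $O$,
shrink $O$ to a ball. Otherwise some partial derivative $\partial_e$ is nonzero at a
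point $w^0$. Solve $f(x(w))=f(x(w^0))$ for $w_e$ near $w^0$ and substitute the solution
in $x$. In $y$, fix $w_e$ at a nearby value different from $w^0_e$. Delete $e$ from $S$
and take a small enough new $O$. If $2k<N$, then $S$ is nonempty at the end. For small
$\eta>0$, the two batches $(x(w),y(w\pm\eta\mathbf 1))$ have equal transcripts and give a
common sample different ranks.
\end{proof}

\section{Discussion}
\label{sec:discussion}
Weakening (C2) to $o(n)$ pooled statistics admits no new monotone-invariant scalar
operator. It also leaves the worst-case rank error asymptotically equal to that of the
constant $\frac12$, whatever the depth and the per-sample computation. With many
features and piecewise affine encoders, the optimal cost is a $(\frac12-\varepsilon)$
fraction of the number of entries in the batch.

The bounds are for deterministic schemes and worst-case real inputs, and the hard
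batches may have very small gaps. Condition (C1) does not allow such batches to be
excluded, since each is an increasing rescaling of every other batch. If a range and a
minimum gap are known in advance, the last statistic of our construction suffices
alone. Some regularity is also needed: an injection of $\R$ into a rationally
independent set encodes the whole batch in one sum.

Two questions remain. For scalars and several rounds, we locate the threshold for
nontrivial invariance only between $n/2$ and $n-1$. For many features, we do not know
whether~\eqref{eq:lower} holds for all regular encoders.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Scalar batches}
\label{app:scalar}
All intervals are open and nonempty. For $\Phi:\R\to\R^t$ with regular components, put
\[
  L_\Phi(I):=\spn\{\Phi(a)-\Phi(b):a,b\in I\}.
\]
Call $I$ \emph{$\Phi$-homogeneous} if $\Phi$ is continuous on $I$ and
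$L_\Phi(I')=L_\Phi(I)$ for every subinterval $I'$. This property passes to
subintervals. Every interval contains a homogeneous one: among the subintervals on
which $\Phi$ is continuous, minimize $\dim L_\Phi$.

\begin{lemma}
\label{lem:arcs}
Let $\Phi$ be continuous on finitely many intervals $I_j$, and let $L$ be a subspace
containing every $L_\Phi(I_j)$. If some vectors $v_j\in L_\Phi(I_j)$, one for each $j$,
span $L$, then $\sum_j\Phi(I_j)$ has nonempty interior in the coset of $L$ that
contains it.
\end{lemma}

\begin{proof}
We use \citet[Theorem~4]{Banakh2018}: if compact connected sets
$K_1,\dots,K_\ell\subset\R^\ell$ contain $0$, and some points $e_j\in K_j$ are linearly
independent, then $K_1+\dots+K_\ell$ has nonempty interior.

The case $L=0$ is trivial. Otherwise select a basis of $L$ among the $v_j$. By
multilinearity of the determinant, the selected vectors can be replaced by independent
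chords $\Phi(a_j)-\Phi(b_j)$ with $a_j,b_j\in I_j$. Apply the cited theorem in $L$ to
the arcs of $\Phi-\Phi(b_j)$ between $b_j$ and $a_j$. From each unselected interval use
any one point.
\end{proof}

\paragraph{Configurations.}
A \emph{configuration} divides the $n$ samples into three kinds. \emph{Frozen} samples
sit at distinct fixed points. Each \emph{outlier} $j\in A$ has its own interval $I_j$.
The remaining $\mu\ge1$ samples form the \emph{cluster} and share an interval $I_0$.
The intervals are pairwise disjoint and contain no frozen point. A \emph{placement}
puts each unfrozen sample in its interval, with ties allowed in the cluster. Its
\emph{$\Phi$-total} is the sum of $\Phi$ over all $n$ samples.

A set $G\subseteq A$ \emph{absorbs} $(\Phi,\tau)$ if every placement of the samples
outside $G$ can be completed to a placement with $\Phi$-total $\tau$. It \emph{spans} a
subspace $L$ for $\Phi$ if some vectors $v_j\in L_\Phi(I_j)$, one for each $j\in G$,
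have span $L$. It is a \emph{base} of $L$ if these vectors can be chosen to form a
basis.

We use three operations. We may shrink an interval. We may freeze an outlier at a point
of its interval. If $\mu\ge2$, we may \emph{release} a cluster sample: choose two
disjoint subintervals of $I_0$, give one to the new outlier, and keep the other as
$I_0$. The new outlier can be put below or above the cluster, as we wish. An absorbing
set $G$ remains absorbing after a release, and after shrinking or freezing outside $G$.

\begin{lemma}
\label{lem:transfer}
Let $G$ absorb $(\Phi,\tau)$, and let $\Psi=(\Phi,\psi)$, where $\psi$ may have no
components. Let $A'\subseteq A$ and a subspace $L'$ be such that $I_j$ is
$\Psi$-homogeneous and $L_\Psi(I_j)\subseteq L'$ for all $j\in A'\cup\{0\}$. Let
$G'\subseteq A'\setminus G$ span $L'$ for $\Psi$. Then, after freezing $A\setminus A'$
and shrinking intervals, $G'$ absorbs $(\Psi,\tau')$ for some $\tau'$ extending $\tau$.
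\end{lemma}

\begin{proof}
By Lemma~\ref{lem:arcs}, there are points $y_j\in I_j$ for $j\in G'$, and $\eta>0$, such
that
\begin{equation}
  w+\sum_{j\in G'}\Psi(y_j)\in\sum_{j\in G'}\Psi(I_j)
  \qquad\text{for all } w\in L' \text{ with } \|w\|<\eta.
  \label{eq:interior}
\end{equation}
Put the whole cluster at one point of $I_0$, and place the outliers outside $G\cup G'$
arbitrarily. Then place $G$ so that the $\Phi$-total is $\tau$, and let $\tau'$ be the
$\Psi$-total. Freeze $A\setminus A'$ at the current points. Shrink $I_0$ and the
intervals of $A'\setminus G'$ around their current points, until $\Psi$ stays within
$\eta/(2n)$ of its current value on each. Any new placement outside $G'$ now changes
the $\Psi$-total by a vector of $L'$ of norm below $\eta$. By~\eqref{eq:interior}, $G'$
can cancel this change.
\end{proof}

Taking $\Psi=\Phi$ and $A'=A$ passes the absorbing role from $G$ to a disjoint spanning
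set, with the same $\tau$ and with no freezing. We call this a \emph{transfer}.

\paragraph{Frames.}
Let $(L_j)_{j\in J}$ be a finite family of subspaces. A \emph{frame} is a set
$G\subseteq J$ together with linearly independent vectors $v_j\in L_j$, $j\in G$. A
\emph{position} is a pair of frames on disjoint sets $G_1,G_2$, and indices in neither
set are \emph{idle}. Fix $q\in\{1,2\}$. A \emph{move} selects a frame $i\le q$, an idle
index $w$ and a vector $v\in L_w$. If $v$ is outside the span of frame $i$, the move
inserts $(w,v)$ and is called an \emph{addition}. Otherwise it substitutes $(w,v)$ for a
member whose coefficient in the expansion of $v$ is nonzero. No move reduces the span
of a frame.

\begin{lemma}
\label{lem:exchange}
Suppose that no sequence of moves from a given position contains an addition. Let $W$
be the set of indices that are idle in some reachable position, including the given
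one, and let $L'=\sum_{w\in W}L_w$. Then for each $i\le q$ the vectors $v_j$,
$j\in G_i\cap W$, of the given position form a basis of $L'$.
\end{lemma}

\begin{proof}
In any reachable position put $S_i=\spn\{v_j:j\in G_i\cap W\}$. Let $w$ be idle there
and let $v\in L_w$. Since no addition is possible, $v$ lies in the span of frame $i$.
Each member with a nonzero coefficient in $v$ can be made idle by one move, so it
belongs to $W$. Hence $L_w\subseteq S_i$.

It follows that a move in frame $i$ is a basis exchange inside $S_i$ between two
indices of $W$. So $S_i$ is the same in all reachable positions, and it contains $L_w$
for every $w\in W$. The inclusion $S_i\subseteq L'$ is clear.
\end{proof}

Call a configuration \emph{ready} for $(\Phi,\tau)$ if there is a subspace $L$ such that
\begin{itemize}
\item every interval $I$, including $I_0$, is $\Phi$-homogeneous with
$L_\Phi(I)\subseteq L$, and
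\item $A$ contains two disjoint bases $G_1,G_2$ of $L$, and $G_1$ absorbs $(\Phi,\tau)$.
\end{itemize}

\begin{lemma}
\label{lem:round}
Let a configuration be ready for $(\Phi,\tau)$. Let $\psi:\R\to\R^p$ have regular
components, put $\Psi=(\Phi,\psi)$, and let $q\in\{1,2\}$ satisfy $qp<\mu$. With at most
$qp$ releases, on sides of our choice, we can reach a configuration in which some set
absorbs $(\Psi,\tau')$, for some $\tau'$ extending $\tau$. If $q=2$, this configuration
is ready for $(\Psi,\tau')$.
\end{lemma}

\begin{proof}
Shrink every interval outside $G_1$ to a $\Psi$-homogeneous one. Transfer to $G_2$, and
do the same for the intervals of $G_1$. From now on the spaces $L_j:=L_\Psi(I_j)$ are
unaffected by shrinking, and a newly released outlier has the space $L_0$.

Let $\pi$ delete the last $p$ coordinates, so that $\pi L_j=L_\Phi(I_j)\subseteq L$.
Lift the two bases of $L$ to vectors in the spaces $L_j$. This gives a position of two
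frames, each of size $\dim L$. After any sequence of moves, the projection of each
frame still spans $L$. Each frame lies in $\pi^{-1}L$, which has dimension $\dim L+p$,
so it can receive at most $p$ additions.

Moves among the outliers can be carried out so that one of the two current sets
$G_1,G_2$ always absorbs $(\Phi,\tau)$. Indeed, before changing one frame, we transfer
the absorbing role to the other if necessary.

Now consider the index set $A\cup\{0\}$, with $0$ treated as one extra idle index whose
space is $L_0$. Suppose some sequence of moves contains an addition. Then release one
sample, let it play the part of the index $0$, and carry out the sequence through its
first addition. Repeat with a new extra index $0$. Each release produces an addition,
so the process stops after at most $qp$ releases.

When it stops, Lemma~\ref{lem:exchange} applies with $0\in W$. It gives a subspace
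$L'\supseteq L_0$ and sets $G_i':=G_i\cap W$, for $i\le q$, that are bases of $L'$ for
$\Psi$. Every member $j$ of these sets has $L_j\subseteq L'$. Make $G_2$ absorb
$(\Phi,\tau)$, by a transfer if necessary. Apply Lemma~\ref{lem:transfer} with $G=G_2$,
$G'=G_1'$ and $A'=\bigcup_{i\le q}G_i'$. Then $G_1'$ absorbs $(\Psi,\tau')$. For $q=2$,
the space $L'$ and the bases $G_1',G_2'$ show that the configuration is ready.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Start with all samples in the cluster, $I_0=\R$, and no statistics. This configuration
is ready, with $L=0$ and empty bases. In each round, let $\psi$ list the encoders that
the scheme selects after seeing the current $\tau$. Apply Lemma~\ref{lem:round}, with
$q=1$ in the last round and $q=2$ before it. The releases total at most
$2(k-p)+p=n-m<n$, so the hypothesis on $\mu$ always holds. Put the first $a$ released
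samples below the cluster and all later ones above it. In the end $\alpha\le a$ samples
lie below $I_0$ and $\beta\le n-m-a$ lie above it.

Fix $z\in I_0$. Place the cluster at distinct points, one of them $z$ and any prescribed
number of the others below $z$. The absorbing set completes this to a batch whose total
is the final $\tau$. By induction on the rounds, the scheme selects on this batch the
encoders used above, so its transcript is $\tau$. The rank of $z$ takes every value
from $\alpha$ to $n-1-\beta$, and this range contains $a,\dots,a+m-1$.
\end{proof}

\subsection{Several features}
\label{app:features}
Write a batch as a matrix $X\in\R^{n\times d}$, with rows $X_s$ as the samples. For a
set $E$ of entries, let $E_{-s}$ be the part of $E$ outside row $s$. The factor two
in~\eqref{eq:lower} comes from the following count.

\begin{lemma}
\label{lem:count}
Attach a vector $a_e\in\R^k$ to each entry $e$. Build a set $E$ from $\emptyset$ one
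entry at a time. Suppose that whenever $e$ is inserted, there is a row $s$ not
containing $e$ such that $a_e\notin\spn\{a_f:f\in E_{-s}\}$ just before the insertion.
Then $|E|\le2k$.
\end{lemma}

\begin{proof}
Write $\rk E=\dim\spn\{a_f:f\in E\}$ and put
\[
  P(E):=\sum_{s=1}^n\rk E_{-s}-(n-2)\rk E.
\]
Then $P(\emptyset)=0$ and $P(E)\le2\rk E\le2k$. If an insertion raises $\rk E$, it
raises $\rk E_{-s}$ for all $n-1$ rows not containing $e$, so $P$ grows by one.
Otherwise the hypothesis shows that some $\rk E_{-s}$ grows, and $P$ again grows by at
least one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
\emph{Lower bound.} We may take one statistic per round. We evaluate statistics on
matrices with ties by the same sums. Let $Z_E$ be the space of matrices whose entries
outside $E$ are equal within each column. Call $E$ \emph{safe} for a subspace
$V\subseteq\R^{n\times d}$ if, for every $e\notin E$ and every row $s$ not containing
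$e$, some $v\in V$ has $v_e=1$ and is supported on $E_{-s}\cup\{e\}$.

If $E$ is safe for $V$, these vectors let us adjust independently all entries that lie
outside both $E$ and row $s$, without changing row $s$. Starting from any $v\in V$, we
can make each such entry equal to the entry of row $s$ in its column. Hence
\begin{equation}
  \{v_s:v\in V\cap Z_E\}=\{v_s:v\in V\}\qquad\text{for every row } s.
  \label{eq:projection}
\end{equation}

For $t=0,\dots,k$ we construct a subspace $V_t$ of codimension at most $t$, a set $E_t$
safe for $V_t$, and a matrix $X^t\in Z_{E_t}$, such that
\begin{enumerate}
\item[(a)] each entry of $X^t$ in $E_t$ differs from all other entries of its column;
\item[(b)] the first $t$ statistics are constant near $X^t$ in $X^t+V_t$.
\end{enumerate}
Start with $V_0=\R^{n\times d}$, $E_0=\emptyset$ and $X^0=0$.

Given stage $t$, let $U$ be an open neighborhood of $X^t$ in $X^t+V_t$ on which (a) and
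(b) hold. The next encoder $\varphi$ is the same throughout $U$. For each row $s$, a
hyperplane of the arrangement of $\varphi$ either contains the affine space
$\{X_s:X\in X^t+V_t\}$ or meets it in a proper, possibly empty, affine subspace.
By~\eqref{eq:projection}, we can choose $Y\in U\cap Z_{E_t}$ so that no row $Y_s$ lies
on a hyperplane of the second kind for that row. Near $Y$ in $U$, each row then stays
in one face of the arrangement. So $\sum_s\varphi(X_s)$ is affine on an open
neighborhood $U'$ of $Y$ in $U$. Let $V_{t+1}\subseteq V_t$ be the kernel of its linear
part.

Starting from $E=E_t$, as long as some pair $(e,s)$ violates safety for $V_{t+1}$,
insert $e$ into $E$. This ends in a safe set $E_{t+1}$. For each inserted $e$, safety of
$E_t$ gives $v^e\in V_t$ supported on $E_t\cup\{e\}$ with $v^e_e=1$. Put
$X^{t+1}=Y+\sum_e\eta_ev^e$, where the $\eta_e$ are distinct, nonzero, and small enough
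that $X^{t+1}\in U'$. Then $X^{t+1}\in Z_{E_{t+1}}$, and (a) and (b) hold at stage
$t+1$.

Write $V_k=\{v:\sum_ev_ea_e=0\}$ with $a_e\in\R^k$. Since $V_k\subseteq V_{t+1}$, every
pair $(e,s)$ that caused an insertion also violated safety of the current $E$ for
$V_k$. That is, $a_e\notin\spn\{a_f:f\in E_{-s}\}$. Lemma~\ref{lem:count} gives
$|E_k|\le2k$.

Let column $i$ have $m_i$ entries outside $E_k$. If $m_i\ge1$, let $s$ be a row
containing one of them. Use safety to displace all entries outside $E_k$ and row $s$ by
small, distinct, positive amounts, keeping row $s$ and the transcript fixed. By (a), the
result has no ties. Reversing the displacements gives a second batch with the same row
$s$ and the same transcript. The two ranks of this sample in feature $i$ differ by
$m_i-1$. Thus $r_i\ge m_i-1$, which is also true when $m_i=0$. Therefore
\[
  \sum_i(n-1-r_i)\le\sum_i(n-m_i)=|E_k|\le2k.
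\]

\medskip\noindent
\emph{Upper bound.} The scheme has four steps.

\emph{Step 1: label the samples.} Obtain $\sum_bb_1$. Maintain a partition of $\R$ into
segments, for each of which the number and the sum of the first coordinates in it are
known. Split any segment holding at least two values at their mean. Both parts hold a
value, and two statistics give the count and the sum for one part, hence for both.
After $2n-1$ statistics, all first coordinates are known. Number the samples by their
first coordinates. They lie in known disjoint slabs, so from now on any sum
$\sum_s\varphi_s(X_s)$ with piecewise affine $\varphi_s$ is a single statistic.

\emph{Step 2: exchange entries.} Divide the samples into $r+1$ nonempty groups of size
at most $\gamma$. For a group of size $\nu$, pad the features with zero dummies and
divide them into $\lceil d/\nu\rceil$ blocks of $\nu$. In each block, let each member
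$s$ of the group own a different feature $i(s)$. For every block and every unordered
pair $\{s,j\}$ in the group, obtain
\[
  X_{j,i(s)}+X_{s,i(j)}.
\]
This one value makes $X_{j,i(s)}$ a known affine function of $X_s$, and it also makes
$X_{s,i(j)}$ a known affine function of $X_j$. The number of statistics in this step is
\[
  \sum_{\text{groups}}\Bigl\lceil\frac d\nu\Bigr\rceil\frac{\nu(\nu-1)}2
  \le\frac{d+\gamma-1}2\sum_{\text{groups}}(\nu-1)
  =\frac{(d+\gamma-1)(n-1-r)}2 .
\]

\emph{Step 3: find the resolution.} Let $\theta_s$ be the least gap between two members
of the group of $s$ in a non-dummy feature owned by $s$, or $1$ if there is no such gap.
By Step~2, $\theta_s$ is a known piecewise affine function of $X_s$. So $n$ statistics
give $\theta=\min_s\theta_s>0$. In every feature, members of the same group are at least
$\theta$ apart.

\emph{Step 4: take a histogram.} Obtain $M=\sum_b\|b\|_1$. Cover $[-M,M]^d$ by a finite
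grid of half-open cubes of side less than $\theta$, numbered $c=0,1,\dots$. Use the
encoder equal to $(n+1)^c$ on cube $c$ and to $0$ elsewhere. The digits of its sum in
base $n+1$ are the numbers of samples in the cubes. In each feature, a grid segment
holds at most one member of each group, hence at most $r+1$ values. A sample and the
transcript therefore confine each of its ranks to $r+1$ consecutive values. Adding the
costs of the four steps gives~\eqref{eq:upper}.

\medskip\noindent
\emph{Asymptotics.} Error at most $\varepsilon$ is possible exactly when every $r_i$ is
at most $r=\lfloor2\varepsilon(n-1)\rfloor$. For this $r$ we have
$\gamma-1\le(n-1)/(r+1)<1/(2\varepsilon)$. By~\eqref{eq:lower} and~\eqref{eq:upper}, the
optimal $k$ is $\frac12d(n-1-r)+O(n/\varepsilon)$, which equals
$(\frac12-\varepsilon+o(1))\,nd$.
\end{proof}

\end{document}
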